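# Balancing Spillover: A Short Proof of the Bias Decomposition for Anchored Estimators

Claude

*Autonomous unpublished manuscript*

**Abstract.** Watson et al. (2026) split the conditional bias of a generalised least squares estimator of a spatial effect into level, shape and leakage terms. We give a short, self-contained proof of their theorem that uses only three balance equations for the estimator's weights. In the additive spillover model, with conditionally mean-zero errors and weights that do not depend on the outcomes, these equations make the bias a linear functional of the kernel that vanishes on the working class. The decomposition follows by evaluating this functional on three summands. Under global exposure and homogeneous exclusion, the same equations give the level leverage. Gaussian errors, least squares optimality and a fixed margin are not needed. Under the anchor-compatibility condition of Watson et al., the leakage tends to zero in probability. An example shows that this condition alone does not make it vanish on average over allocations.

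**Key words:** cluster trial; spillover; implied weights; omitted variable bias

## 1. Introduction

### 1.1. Background

A mosquito release or a bed net campaign can protect people who live outside the area that receives it. In a cluster randomised trial, the control clusters then share some of the benefit. Watson et al. (2026) describe this by a kernel that gives the effect of one treated source as a function of distance. In their canonical design, adding a constant to the kernel can be offset by changing the intercept and the direct effect. The analyst must therefore fix the level of the kernel by an assumption, which they call an anchor.

Their main result (Theorem 3 of that paper) gives the resulting bias. One term comes from an incorrect anchor, a second from an incorrect kernel shape, and a third from the part of the shape error that the fit absorbs. In this article we prove that theorem using only the weights that the estimator places on the outcomes.

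### 1.2. Bias under a misspecified kernel

The classical route to such a result is the omitted variable formula of Theil (1957), or the alias matrix of Box and Draper (1959). Ogunsola and Johnson (2026) give a formula of this kind for an omitted spatial interference term. In the present setting, one writes the true mean as a working mean plus a remainder, computes the bias of the whole coefficient vector, and contracts it with the target. One then computes the coefficients of the constant kernel in the same regression.

A second route starts from the weights. Sacks and Ylvisaker (1978) constrain the weights of a linear estimator so that its bias depends only on the departure from a working model, and Armstrong et al. (2020) use such constraints for bias-aware inference. Chattopadhyay and Zubizarreta (2023) show that the implied weights of a regression exactly balance the included covariates. Under additive network interference, Yu et al. (2022) study unbiasedness through conditions on the weights. The idea of an error functional that annihilates a working space is also standard in approximation theory (Sard, 1963).

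We take the second route, and claim none of these ideas as new. The decomposition and the source count used for the leverage are due to Watson et al. (2026). Our contribution is to reduce their theorem to three balance equations, so that the proof involves no coefficient vector, alias matrix or identification result. The theorem is elementary and the saving is correspondingly modest. The supplement containing the original proof was not available to us. Our comparison is therefore with the classical route, to which their definition of the projection functional points.

### 1.3. Outline

We first define the model and estimands (§2). We then introduce the balance equations and state the theorem, followed by two complements on estimated weights and on averaging over allocations (§3). The proofs are in the Supplementary Material at the end of this article.

## 2. Estimands

### 2.1. Setup and source counts

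Individual $i=1,\dots,N$ belongs to cluster $k(i)$, and each source $t$ in a finite set $\mathcal T$ belongs to cluster $\iota(t)$. The random allocation is $\mathbf z\in\{0,1\}^K$, and $\tilde z_i=z_{k(i)}$. Individual $i$ is exposed to the sources $t\in\mathcal T_i\subseteq\mathcal T$, at distances $d_{it}\in[0,D]$. A kernel $f:[0,D]\to\mathbb R$ generates the exposure vector $S[f]$, with entries

$$S[f]_i=\sum_{t\in\mathcal T_i}f(d_{it})\,z_{\iota(t)}.$$

We write $1$ for the constant kernel, $\mathbf 1$ for the vector of ones, and $M(\mathbf z)=\sum_{t\in\mathcal T}z_{\iota(t)}$ for the number of treated sources. The canonical design has three properties.

- **(H1)** *Global exposure.* $\mathcal T_i=\mathcal T\setminus E_i$, where $E_i$ is the set of sources excluded for individual $i$.
- **(H2)** *Homogeneous exclusion.* Each $E_i$ consists of exactly $q$ sources, all in cluster $k(i)$.
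- **(H3)** *Fixed margin.* $M(\mathbf z)$ is the same at every possible allocation.

### 2.2. Model and linear functionals

Throughout, the outcomes satisfy

$$\mathbf y=\alpha\mathbf 1+\tau\tilde{\mathbf z}+S[\phi]+\boldsymbol\varepsilon,\qquad \mathbb E(\boldsymbol\varepsilon\mid\mathbf z)=\mathbf 0, \tag{1}$$

where $\phi$ is the true kernel. This includes the Gaussian model of Watson et al. (2026).

Fix $c\in\{0,1\}$ and a finite signed measure $w$ on $[0,D]$. All kernels are taken to be $w$-integrable, and $\langle f,w\rangle=\int f\,dw$. The estimand, its mass and its level leverage are

$$\theta=c\tau+\langle\phi,w\rangle,\qquad m(w)=\langle 1,w\rangle,\qquad \ell(w,c)=m(w)+qc.$$

## 3. Estimation and Bias

### 3.1. Working model and estimators

Fix a working class $\mathcal K=\operatorname{span}(\psi_1,\dots,\psi_J)$, possibly $\{0\}$. For a linear estimator $\hat\theta=\mathbf v^\top\mathbf y$, define the projection functional and the effective level leverage by

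$$\mathcal P(f)=\mathbf v^\top S[f],\qquad L=m(w)-\mathcal P(1).$$

We call the weights $\mathbf v$ *balanced* if

$$\mathbf v^\top\mathbf 1=0,\qquad \mathbf v^\top\tilde{\mathbf z}=c,\qquad \mathcal P(\kappa)=\langle\kappa,w\rangle\quad\text{for all }\kappa\in\mathcal K. \tag{2}$$

The generalised least squares (GLS) plug-in has balanced weights. To see this, put

$$X=[\mathbf 1,\tilde{\mathbf z},S[\psi_1],\dots,S[\psi_J]],\qquad \mathbf a=(0,c,\langle\psi_1,w\rangle,\dots,\langle\psi_J,w\rangle)^\top,$$

and let $\Omega$ be a fixed positive definite matrix with $X^\top\Omega X$ nonsingular. The plug-in is

$$\hat\theta=\mathbf a^\top(X^\top\Omega X)^{-1}X^\top\Omega\,\mathbf y.$$

Replacing $\mathbf y$ by $X$ gives $\mathbf v^\top X=\mathbf a^\top$, which is (2) read column by column. Replacing $\mathbf y$ by $S[f]$ shows that $\mathcal P(f)$ and $L$ are the quantities $\mathcal P_{N,w,c}(f;\mathbf z)$ and $L_{N,w,c}(\mathbf z)$ of Watson et al. (2026). We need nothing further about GLS.

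In the dose–response variant, individuals are not themselves treated, so $\tau=c=q=0$ and the column $\tilde{\mathbf z}$ is dropped. The second equation of (2) may then be dropped too, because the proofs use $\mathbf v^\top\tilde{\mathbf z}$ only when it is multiplied by $\tau$ or $q$.

### 3.2. Anchors

Given $\kappa\in\mathcal K$ and a number $\bar e$, write $e=\phi-\kappa$ and $\tilde e=e-\bar e\cdot1$, so that

$$\phi=\kappa+\bar e\cdot1+\tilde e. \tag{3}$$

An *anchor* is a linear functional $A$ on kernels with $A(1)=1$. We call the splitting (3) *anchored* if $A(\kappa)=0$ and $\bar e=A(\phi)$. The splitting of Watson et al. (2026) is of this kind, with $\kappa$ their anchored projection of $\phi$. The way in which $\kappa$ is chosen plays no part below.

### 3.3. Conditions

Asymptotic statements concern a sequence of designs, with probability taken over the allocation. The kernels $\phi$ and $\kappa$, the anchor, and the normed space below stay fixed along the sequence. The weights and the measure $w$ may vary with $N$. The following is the anchor-compatibility condition of Watson et al. (2026).

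**Condition 1** (Anchor-compatibility). Let $\mathcal R$ be a normed linear space of kernels containing $\tilde e$.

(a) For some $c_0>0$ and information scale $\nu_N>0$, $\lambda_{\min}(\nu_N^{-1}X^\top\Omega X)\ge c_0$ with probability tending to one.

(b) $\delta_N:=\sup\{|\mathcal P(f)|:\ f\in\mathcal R,\ A(f)=0,\ \|f\|_{\mathcal R}\le1\}=o_p(1)$.

Part (a) serves only to ensure that the GLS weights exist with probability tending to one. This suffices for statements in probability, so we take the weights to be defined from now on.

### 3.4. Bias of balanced estimators

**Theorem 1** (Projection bias). *Assume (1). Let $\hat\theta=\mathbf v^\top\mathbf y$, where the weights are balanced and depend on the data only through $\mathbf z$.*

*(i) For every splitting (3),*

$$\mathbb E(\hat\theta\mid\mathbf z)-\theta=\mathcal P(e)-\langle e,w\rangle=\underbrace{-L\,\bar e}_{\text{level}}\ \underbrace{-\ \langle\tilde e,w\rangle}_{\text{shape}}\ +\ \underbrace{\mathcal P(\tilde e)}_{\text{leakage}}.$$

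*(ii) Under (H1) and (H2), $L=\ell(w,c)$ at every allocation.*

*(iii) Under (H1), (H2) and Condition 1(b), an anchored splitting has $\mathcal P(\tilde e)=o_p(1)$, and*

$$\mathbb E(\hat\theta\mid\mathbf z)-\theta=-\ell(w,c)\,\bar e-\langle\tilde e,w\rangle+o_p(1).$$

Taking GLS weights gives Theorem 3 of Watson et al. (2026). Their theorem is stated conditionally on $\mathbf z$, although its last display suppresses the conditioning. We treat the unconditional reading in §3.5.

Two observations help in reading the result. First, balance cannot be weakened within the class of linear estimators. When $\phi=\kappa$, the first equality in (i) says that

$$\alpha\,\mathbf v^\top\mathbf 1+\tau(\mathbf v^\top\tilde{\mathbf z}-c)+\mathcal P(\kappa)-\langle\kappa,w\rangle=0.$$

Requiring this for all $\alpha$, $\tau$ and $\kappa\in\mathcal K$ is exactly (2).

Second, the estimator is conditionally unbiased for a different estimand of the same form. Let $\Delta_d$ be a unit mass at $d$, and put

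$$\hat w=\sum_i v_i\sum_{t\in\mathcal T_i}z_{\iota(t)}\,\Delta_{d_{it}}.$$

Then $\mathcal P(f)=\langle f,\hat w\rangle$ and $\mathbb E(\hat\theta\mid\mathbf z)=c\tau+\langle\phi,\hat w\rangle$. The effective leverage $L=m(w)-m(\hat w)$ is the mass that the implied measure $\hat w$ lacks. Part (ii) says that the implied estimand has zero level leverage, whatever estimand was intended.

### 3.5. Estimated weights and averaging over allocations

The projection functional of Watson et al. (2026) is defined for a fixed $\Omega$ and a fixed linear working class. In practice, $\Omega$ or a kernel lengthscale may be estimated from the outcomes. The same proof then gives an identity for each realisation.

**Corollary 1** (Outcome-dependent weights). *Assume (1), (H1) and (H2). Let $\mathbf v$ depend on $(\mathbf z,\mathbf y)$ in any way, subject to the first two equations of (2). Then, for every splitting (3),*

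$$\hat\theta-\theta=-\ell(w,c)\,\bar e-\langle\tilde e,w\rangle+\mathcal P(\tilde e)+\{\mathcal P(\kappa)-\langle\kappa,w\rangle\}+\mathbf v^\top\boldsymbol\varepsilon.$$

The term in braces vanishes when the third equation of (2) also holds, as it does when only $\Omega$ is estimated. We make no claim that $\mathbf v^\top\boldsymbol\varepsilon$ has mean zero for such weights.

Averaging Theorem 1(iii) over allocations requires more than convergence in probability.

**Proposition 2** (Unconditional bias).

*(i) Under the assumptions of Theorem 1(iii), suppose that the weights exist at every allocation and that the leakage terms $\mathcal P(\tilde e)$ are uniformly integrable in $N$. Then*

$$\mathbb E(\hat\theta)-\theta=-\ell(w,c)\,\bar e-\langle\tilde e,w\rangle+o(1).$$

*(ii) This conclusion can fail if only (H1)–(H3) and Condition 1 are assumed, even for the difference in means with independent Gaussian errors.*

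Part (ii) concerns the hypotheses listed in the theorem of Watson et al. (2026). We have not checked our example against the further regularity conditions in their supplement.

### 3.6. Summary

> **The bias functional.** Put $B(f)=\mathcal P(f)-\langle f,w\rangle$. Under the assumptions of Theorem 1(i), the conditional bias is $B(\phi)$. On the three summands of (3), $B$ takes the values
>
> $$B(\kappa)=0,\qquad B(\bar e\cdot1)=-L\,\bar e,\qquad B(\tilde e)=-\langle\tilde e,w\rangle+\mathcal P(\tilde e).$$
>
> Their sum is the decomposition.

## 4. Conclusions

In the additive model, the bias decomposition is a consequence of balance. It holds for every linear estimator with outcome-free weights that is conditionally unbiased under the working model. The error distribution and the optimality of GLS do not enter, and the anchor is needed only to apply Condition 1(b) to the shape error.

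Under global exposure and homogeneous exclusion, the level leverage uses only the first two balance equations. This explains why it is unaffected by the working kernel, the working covariance or the margin. Whether a given design satisfies Condition 1(b) is a separate question, which we leave as a hypothesis, as do Watson et al. (2026).

## Supplementary Material

### Proof of Theorem 1

(i) The map $B(f)=\mathcal P(f)-\langle f,w\rangle$ is linear. By (1) and the first two equations of (2),

$$\hat\theta-\theta=c\tau+\mathcal P(\phi)+\mathbf v^\top\boldsymbol\varepsilon-c\tau-\langle\phi,w\rangle=B(\phi)+\mathbf v^\top\boldsymbol\varepsilon. \tag{4}$$

Given $\mathbf z$, the weights are fixed, so the last term has mean zero. The third equation of (2) says that $B(\kappa)=0$, and $B(1)=-L$ by definition. Hence

$$\mathbb E(\hat\theta\mid\mathbf z)-\theta=B(\phi)=B(e)=-L\,\bar e+B(\tilde e).$$

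(ii) Individual $i$ is exposed to every treated source except $q\tilde z_i$ excluded ones. Therefore

$$\mathcal P(1)=\sum_i v_i\{M(\mathbf z)-q\tilde z_i\}=-qc, \tag{5}$$

and $L=m(w)+qc$.

(iii) We have $A(\tilde e)=A(\phi)-A(\kappa)-\bar e=0$, so $|\mathcal P(\tilde e)|\le\delta_N\|\tilde e\|_{\mathcal R}=o_p(1)$. Substitute this and (ii) into (i). $\square$

### Proof of Corollary 1

Equations (4) and (5) hold for each realisation and use only the first two equations of (2). By (5), $B(1)=-\ell(w,c)$. Now substitute (3) into (4). $\square$

### Proof of Proposition 2

(i) A uniformly integrable sequence that tends to zero in probability also tends to zero in mean. Take expectations in Theorem 1(i) and use parts (ii) and (iii) of that theorem.

(ii) Let $N$ be a multiple of four. Place $N/2$ individuals at each of two sites a unit distance apart. Each individual forms a cluster and carries one source, and no sources are excluded, so $q=0$. Take

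$$\boldsymbol\varepsilon\sim N(\mathbf 0,I),\quad \Omega=I,\quad \mathcal K=\{0\},\quad (w,c)=(0,1),\quad \phi(d)=1-d,\quad A(f)=f(1).$$

Let $\mathcal R$ be the bounded kernels with the supremum norm. Then $\hat\theta$ is the difference in means, $\kappa=0$, $\bar e=0$ and $\tilde e=\phi$.

With probability $1-2/N$, treat a uniformly chosen half of the individuals at each site. Otherwise, treat everyone at one site, chosen by a fair coin. Exactly $N/2$ individuals are always treated, so (H1)–(H3) hold. Condition 1(a) holds with $\nu_N=N$, because

$$N^{-1}X^\top X=\begin{pmatrix}1&1/2\\1/2&1/2\end{pmatrix}.$$

At an allocation of the first kind, every entry of $S[f]$ equals $N\{f(0)+f(1)\}/4$, so $\mathcal P(f)=0$ for every $f$. Thus $\delta_N=0$ with probability at least $1-2/N$, and Condition 1(b) holds.

At an allocation of the second kind, $S[\phi]_i$ equals $N/2$ for treated individuals and $0$ for controls, so $\mathcal P(\phi)=N/2$. By Theorem 1(i),

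$$\mathbb E(\hat\theta)-\theta=\frac2N\cdot\frac N2=1$$

for every $N$, whereas $-\ell(w,c)\bar e-\langle\tilde e,w\rangle=0$. $\square$
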